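\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{On the Best Sampling Guarantee for the Randomized Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
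The Randomized Kaczmarz Algorithm solves a consistent linear system in $n$ unknowns by projecting onto randomly drawn equations. Dai, Soltanalian and Pelckmans bounded its relative mean square error by $(1-t)^k$ and maximized $t\le 1/n$ over the sampling distribution. We show that, for every matrix, a reweighted distribution achieves the bound $\eu\,(1-\frac{2t}{1+nt})^k$. This nearly doubles the exponent when $nt$ is small. The new distribution is computed by a contraction with ratio $6/7$. We also determine exactly the best asymptotic rate, and the best accumulated error, that can be guaranteed in terms of $n$ and $t$.
\end{abstract}

\section{Problem Statement}

This note concerns the choice of rows when the Kaczmarz Algorithm \cite{kac} is applied to a consistent system
\begin{align*}
A\xv=\bv,
\end{align*}
where $A\in\R^{m\times n}$, $m\ge n\ge2$, has full column rank and nonzero rows $\av_i^T$. Each step draws an index $i$ from a fixed probability vector $\pv$, independently of the past, and sets
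\begin{align}
\xv_{k+1}=\xv_k+\frac{b_i-\av_i^T\xv_k}{\|\av_i\|_2^2}\,\av_i .
\label{eq.step}
\end{align}
We write
\begin{align*}
\vv_i=\frac{\av_i}{\|\av_i\|_2},\qquad P_i=\vv_i\vv_i^T,\qquad M_{\wv}=\sum_{i=1}^m w_iP_i\quad(\wv\in\R^m),
\end{align*}
and we denote singular values by $\sigma_1\ge\dots\ge\sigma_n$.

The Randomized Kaczmarz Algorithm (RKA) of Strohmer and Vershynin \cite{sv} takes $p_i=\|\av_i\|_2^2/\|A\|_F^2$. Its Mean Square Error (MSE) decays at least as fast as $(1-\kappa(A)^{-2})^k$, where $\kappa(A)=\|A\|_F/\sigma_n(A)$. The optimality of this choice was questioned in \cite{chj}. In response, Dai, Soltanalian and Pelckmans \cite{dsp} proved for an arbitrary $\pv$ that
\begin{align}
(1-\sigma_1(M_{\pv}))^k\le\frac{\E\|\xv_k-\xv\|_2^2}{\|\xv_0-\xv\|_2^2}\le(1-\sigma_n(M_{\pv}))^k .
\label{eq.old}
\end{align}
Their Optimized RKA (ORKA) samples from a solution $\hat\pv$ of the semidefinite program
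\begin{align}
\hat t=\max_{\pv\ge0,\ \one^T\pv=1}\sigma_n(M_{\pv}).
\label{eq.sdp}
\end{align}
Since $\tr M_{\pv}=1$, one has $\kappa(A)^{-2}\le\hat t\le1/n$.

Several later works refine this analysis. In \cite{gr}, the program (\ref{eq.sdp}) is extended to sketch-and-project methods, and the squared error of the \emph{mean} iterate is shown to decay with the better factor $(1-\sigma_n(M_{\pv}))^2$; see also \cite{st}. The closest work to ours is that of Agaskar, Wang and Lu \cite{awl}. They give an exact formula for the MSE, identify its asymptotic factor as the largest eigenvalue of an $n^2\times n^2$ matrix, and minimize this eigenvalue over $\pv$ by numerical convex optimization. Sharper estimates for a given distribution are derived from this kind of formula in \cite{bw,eb}. In \cite{dd}, the same second moment recursion yields an $O(1/k)$ bound on the squared residual, free of condition numbers. To our knowledge, $1-\hat t$ has remained the best MSE factor guaranteed for (\ref{eq.step}) on all matrices with given $n$ and $\hat t$.

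We prove that every matrix admits a distribution for which
\begin{align}
\E\|\xv_k-\xv\|_2^2\le \eu\left(1-\frac{2\hat t}{1+n\hat t}\right)^k\|\xv_0-\xv\|_2^2
\label{eq.new}
\end{align}
for all $k$ and $\xv_0$, where $\eu=2.718\ldots$. The factor is strictly smaller than $1-\hat t$ unless $\hat t=1/n$, in which case the two sides of (\ref{eq.old}) coincide at $\hat\pv$. No spectral gap, genericity or limiting regime is assumed. A change of distribution is necessary for such a result: for all $n\ge3$ and all values of $\hat t$, there are matrices on which both the RKA and the ORKA have worst-case relative MSE exactly $(1-\hat t)^k$.

Section II proves (\ref{eq.new}), a slightly better asymptotic rate, and a lower bound valid for all distributions. Section III computes the distribution behind (\ref{eq.new}). Section IV gives matrices which show that the results are sharp, and Section V concludes.

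\section{Reweighted RKA}

We first recall the second moment description of the algorithm, which is that of \cite{awl} in operator form. Put $\zv_k=\xv_k-\xv$ and $Q_i=I-P_i$, so that (\ref{eq.step}) reads $\zv_{k+1}=Q_i\zv_k$. For a symmetric matrix $X$ and weights $\wv\ge0$, define
\begin{align}
L_{\wv}(X)=\sum_i w_i(X-Q_iXQ_i)=M_{\wv}X+XM_{\wv}-\sum_i w_i(\vv_i^TX\vv_i)P_i .
\label{eq.L}
\end{align}
In particular, $L_{\wv}(I)=M_{\wv}$. For a probability vector $\pv$, let
\begin{align*}
T_{\pv}(X)=X-L_{\pv}(X)=\sum_i p_iQ_iXQ_i .
\end{align*}
When the rows are drawn from $\pv$, we have $\E(\zv_{k+1}^TX\zv_{k+1}\mid\zv_k)=\zv_k^TT_{\pv}(X)\zv_k$. The worst-case MSE and the worst-case accumulated error are
\begin{align*}
\mathcal E_k(\pv)=\sup_{\|\zv_0\|_2=1}\E\|\zv_k\|_2^2=\|T_{\pv}^k(I)\|_2,\qquad
S(\pv)=\sup_{\|\zv_0\|_2=1}\sum_{k=0}^\infty\E\|\zv_k\|_2^2 .
\end{align*}

Each map $X\mapsto Q_iXQ_i$ is an orthogonal projection for the inner product $\langle X,Y\rangle=\tr(XY)$ on symmetric matrices. Hence $T_{\pv}$ is self-adjoint, with spectrum in $[0,1]$. Its largest eigenvalue is $1-\gamma(\pv)$, where
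\begin{align}
\gamma(\pv)=\min_{X\ne0}\frac{\langle X,L_{\pv}(X)\rangle}{\|X\|_F^2},\qquad
\langle X,L_{\wv}(X)\rangle=\sum_i w_i\,(X\vv_i)^T(2I-P_i)(X\vv_i).
\label{eq.gamma}
\end{align}
This eigenvalue is the exact asymptotic factor, because
\begin{align}
(1-\gamma(\pv))^k\le\mathcal E_k(\pv)\le\sqrt n\,(1-\gamma(\pv))^k .
\label{eq.rate}
\end{align}
The upper bound follows from $\|I\|_F=\sqrt n$. For the lower bound, take a top eigenvector $X$ with $\|X\|_2=1$ and apply the order preserving map $T_{\pv}^k$ to $-I\preceq X\preceq I$.

The bound (\ref{eq.old}) follows the decrease of $\|\zv_k\|_2^2$. As is usual in mean square stability theory, we follow another quadratic form instead. Suppose that the rows are drawn from $\rv$, and that
\begin{align}
0\preceq X\preceq I,\qquad L_{\rv}(X)\succeq gI,\qquad 0<g<1.
\label{eq.cert}
\end{align}
Let $f_k=\E\|\zv_k\|_2^2$ and $\phi_k=\E(\zv_k^TX\zv_k)$. Then $0\le\phi_k\le f_k$ and $\phi_{k+1}\le\phi_k-gf_k\le(1-g)\phi_k$. Consequently,
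\begin{align}
g\sum_{l\ge j}f_l\le\phi_j\le(1-g)^jf_0\qquad(j\ge0).
\label{eq.tail}
\end{align}
Taking $j=0$ gives $S(\rv)\le1/g$.

To bound a single $f_k$, let $h=\lfloor1/g\rfloor$. The function $s\mapsto hs(1-s)^{h-1}$ increases on $[0,1/h]$, and $\frac1{h+1}<g\le\frac1h$. Hence
\begin{align}
hg(1-g)^{h-1}\ge\left(\frac h{h+1}\right)^h\ge\frac1{\eu}.
\label{eq.h}
\end{align}
The sequence $f_k$ is nonincreasing. For $k\ge h-1$, (\ref{eq.tail}) with $j=k-h+1$ therefore gives $hgf_k\le(1-g)^{k-h+1}f_0$, and (\ref{eq.h}) yields $f_k\le\eu(1-g)^kf_0$. For $k<h-1$, (\ref{eq.h}) and $hg\le1$ give $\eu(1-g)^k\ge1$, so the same bound holds. We have shown the following.

\begin{Lemma}
\label{lem.cert}
Under (\ref{eq.cert}), we have $S(\rv)\le1/g$ and $\mathcal E_k(\rv)\le\eu(1-g)^k$ for all $k\ge0$.
\end{Lemma}

The main step is to construct $X$ and $\rv$ together. Fix a probability vector $\pv$ and a number $0<t\le\sigma_n(M_{\pv})$. Rows with $p_i=0$ are discarded and keep probability zero. Define
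\begin{align*}
C=M_{\pv}-tI,\qquad \mathcal K=\{\wv:\ p_i/2\le w_i\le p_i\ \text{for all } i\}.
\end{align*}
Every $\wv\in\mathcal K$ satisfies
\begin{align}
M_{\wv}\succ0,\qquad 0\preceq C\preceq M_{\pv}\preceq2M_{\wv}.
\label{eq.C}
\end{align}
The Lyapunov equation $M_{\wv}U+UM_{\wv}=Y$ thus has the unique solution
\begin{align*}
U=J_{\wv}(Y)=\int_0^\infty\exp(-sM_{\wv})\,Y\exp(-sM_{\wv})\,ds .
\end{align*}
The map $J_{\wv}$ preserves the semidefinite order, and $J_{\wv}(2M_{\wv})=I$. Set
\begin{align}
U=J_{\wv}(C),\qquad u_i=\vv_i^TU\vv_i,\qquad F_i(\wv)=\frac{p_i}{1+u_i}.
\label{eq.F}
\end{align}
By (\ref{eq.C}) we have $0\preceq U\preceq I$, so $F$ is a continuous map from $\mathcal K$ to itself.

Two identities hold for every $\wv\in\mathcal K$. From (\ref{eq.L}),
\begin{align}
L_{\wv}(I-U)=M_{\wv}-C+\sum_i w_iu_iP_i=tI+\sum_i\big(w_i(1+u_i)-p_i\big)P_i .
\label{eq.id1}
\end{align}
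From the trace of the Lyapunov equation,
\begin{align}
2\sum_i w_iu_i=\tr C=1-nt .
\label{eq.id2}
\end{align}

By Brouwer's theorem, $F$ has a fixed point $\wv\in\mathcal K$. (Section III gives a constructive proof.) At this point $w_i(1+u_i)=p_i$, and the two identities become
\begin{align*}
L_{\wv}(I-U)=tI,\qquad \one^T\wv=1-\frac{1-nt}2=\frac{1+nt}2 .
\end{align*}
Thus (\ref{eq.cert}) holds with $X=I-U$, $\rv=2\wv/(1+nt)$ and $g=2t/(1+nt)\le1/n$. Lemma \ref{lem.cert} now gives our main result.

\begin{Theorem}
\label{thm.main}
Let $\pv$ be a probability vector and let $0<t\le\sigma_n(M_{\pv})$. There is a probability vector $\rv$, with $p_i\le(1+nt)r_i\le2p_i$ for all $i$, such that sampling from $\rv$ gives
\begin{align}
\E\|\xv_k-\xv\|_2^2\le\eu\left(1-\frac{2t}{1+nt}\right)^k\|\xv_0-\xv\|_2^2
\label{eq.main1}
\end{align}
for every $\xv_0$ and every $k\ge0$, and
\begin{align}
\sum_{k=0}^\infty\E\|\xv_k-\xv\|_2^2\le\frac12\left(\frac1t+n\right)\|\xv_0-\xv\|_2^2 .
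\label{eq.main2}
\end{align}
\end{Theorem}

For comparison, summing (\ref{eq.old}) gives the constant $1/t\ge n$ in (\ref{eq.main2}). Two choices of $\pv$ are of particular interest.

\begin{Corollary}
Reweighting the distribution of the ORKA gives (\ref{eq.new}). Reweighting the distribution of the RKA, which requires no semidefinite program, gives
\begin{align*}
\E\|\xv_k-\xv\|_2^2\le\eu\left(1-\frac2{\kappa(A)^2+n}\right)^k\|\xv_0-\xv\|_2^2 .
\end{align*}
\end{Corollary}

\begin{Remark}
If $\hat t<1/n$, the constant $\eu$ in (\ref{eq.new}) cannot be replaced by $1$, since every $\rv$ has $\mathcal E_1(\rv)=1-\sigma_n(M_{\rv})\ge1-\hat t$. In other words, the ORKA is optimal for a single step. For $t<1/n$, the bound (\ref{eq.main1}) is better than $(1-t)^k$ as soon as $k\ge\frac{1+nt}{t(1-nt)}$. $\blacksquare$
\end{Remark}

Next we give a distribution in closed form. It has a slightly better guaranteed rate, at the price of the constant $\sqrt n$ in place of $\eu$. Keep $\pv$ and $t$ as above, and put
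\begin{align*}
\tau=1-(n-1)t,\qquad \alpha=\frac1\tau,\qquad \beta=\frac1t,\qquad Z=M_{\pv}^{-1},\qquad d_i=\vv_i^TZ\vv_i .
\end{align*}
Since $\tr M_{\pv}=1$, the spectrum of $M_{\pv}$ lies in $[t,\tau]$. Hence the spectrum of $Z$ and the numbers $d_i$ lie in $[\alpha,\beta]$. Moreover, $\sum_ip_id_i=n$.

For $d\in[\alpha,\beta]$, consider the polynomial
\begin{align*}
\chi_d(s)=s^2-(\alpha+\beta+d)s+2\alpha\beta .
\end{align*}
Its discriminant is at least $(2\alpha-\beta)^2$, and its larger root is
\begin{align*}
\theta(d)=\frac12\left(\alpha+\beta+d+\sqrt{(\alpha+\beta+d)^2-8\alpha\beta}\right).
\end{align*}
The function $\theta$ is increasing and concave, with $\theta(\alpha)=\max(2\alpha,\beta)\ge\beta$.

Let $s>\theta(d_i)$. For $\lambda\in[\alpha,\beta]$ we have
\begin{align*}
\frac1{s-\lambda}\le\frac{s-\alpha-\beta+\lambda}{(s-\alpha)(s-\beta)},
\end{align*}
since clearing denominators reduces this to $(\lambda-\alpha)(\beta-\lambda)\ge0$. Applying it to the eigenvalues of $Z$, we obtain
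\begin{align*}
s\,\vv_i^T(sI-Z)^{-1}\vv_i\le\frac{s(s-\alpha-\beta+d_i)}{(s-\alpha)(s-\beta)}
=2-\frac{\chi_{d_i}(s)}{(s-\alpha)(s-\beta)}\le2 .
\end{align*}
As $sI-Z\succ0$, this implies $sI-Z\succeq\frac s2P_i$. Letting $s$ decrease to $\theta(d_i)$ gives
\begin{align}
\frac{\theta(d_i)}2\,(2I-P_i)\succeq Z .
\label{eq.row}
\end{align}

Now take any weights $w_i\ge p_i\theta(d_i)/2$. Write a symmetric $X$ in an orthonormal eigenbasis of $M_{\pv}$, whose eigenvalues are $\sigma_j$. By (\ref{eq.gamma}) and (\ref{eq.row}),
\begin{align}
\langle X,L_{\wv}(X)\rangle\ge\tr(XZXM_{\pv})
=\sum_{j,l}\frac12\left(\frac{\sigma_j}{\sigma_l}+\frac{\sigma_l}{\sigma_j}\right)X_{jl}^2\ge\|X\|_F^2 .
\label{eq.amgm}
\end{align}
Therefore $\gamma(\wv/\one^T\wv)\ge1/\one^T\wv$. For $w_i=p_i\theta(d_i)/2$, Jensen's inequality gives $\one^T\wv\le\theta(n)/2$. Together with (\ref{eq.rate}), this proves the next theorem.

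\begin{Theorem}
\label{thm.closed}
Let $0<t\le\sigma_n(M_{\pv})$, and let $\qv$ be the probability vector with $q_i$ proportional to $p_i\theta(d_i)$. Define
\begin{align*}
\Gamma_n(t)=\frac2{\theta(n)}=\frac4{\frac1t+\frac1\tau+n+\sqrt{\left(\frac1t+\frac1\tau+n\right)^2-\frac8{t\tau}}},\qquad \tau=1-(n-1)t .
\end{align*}
Then $\gamma(\qv)\ge\Gamma_n(t)$, and $\mathcal E_k(\qv)\le\sqrt n\,(1-\Gamma_n(t))^k$ for all $k\ge0$.
\end{Theorem}

\begin{Remark}
\label{rem.size}
We have $\chi_d(\beta+d)=\alpha(\beta-d)\ge0$, and $\beta+d$ lies to the right of the vertex of $\chi_d$. Thus $\theta(d)\le\beta+d$. Also, $\tau+(n-1)t=1$ gives
\begin{align}
(\alpha+1)(\beta+n-1)-(n-1)=2\alpha\beta,
\label{eq.det}
\end{align}
so $\chi_n(\beta+n-1)=-(n-1)<0$. It follows that
\begin{align*}
\frac{2t}{1+nt}\le\Gamma_n(t)<\frac{2t}{1+(n-1)t}.\qquad\blacksquare
\end{align*}
\end{Remark}

\begin{Remark}
Since $\theta(d)\le\beta+d$, the weights $w_i=p_i(\beta+d_i)/2$ also satisfy (\ref{eq.amgm}). Hence the simpler distribution
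\begin{align*}
q_i'=\frac{p_i(1+td_i)}{1+nt}
\end{align*}
has $\gamma(\qv')\ge2t/(1+nt)$. It is one damped step of the D-optimal design update $p_i\mapsto p_id_i/n$, which is used in \cite{dsp} as a substitute for (\ref{eq.sdp}). Starting from the RKA with $t=\kappa(A)^{-2}$, it mixes row norms and leverage scores:
\begin{align*}
q_i'\ \propto\ \|\av_i\|_2^2+\sigma_n(A)^2\,\av_i^T(A^TA)^{-1}\av_i .
\end{align*}
Mixtures of row-norm and uniform sampling were used for noisy systems in \cite{nsw}. Leverage score sampling for a preconditioned iteration appears, for example, in \cite{gm}. $\blacksquare$
\end{Remark}

We now bound from above the rate that any distribution can achieve. Let $\pv$ be an arbitrary probability vector, let $\Pi$ be an orthogonal projection of rank $\ell$ with $1\le\ell<n$, and put $\mu=\tr(\Pi M_{\pv})$. By Jensen's inequality,
\begin{align*}
\langle X,L_{\pv}(X)\rangle=2\tr(X^2M_{\pv})-\sum_ip_i(\vv_i^TX\vv_i)^2\le2\tr(X^2M_{\pv})-\big(\tr(XM_{\pv})\big)^2 .
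\end{align*}
Taking $X=y\Pi+z(I-\Pi)$ in (\ref{eq.gamma}), with real $(y,z)\ne(0,0)$, gives
\begin{align}
\gamma(\pv)\le\frac{2\mu y^2+2(1-\mu)z^2-\big(\mu y+(1-\mu)z\big)^2}{\ell y^2+(n-\ell)z^2}.
\label{eq.test}
\end{align}
Let $\Pi$ project onto an eigenvector for the smallest eigenvalue of $M_{\pv}$, so that $\ell=1$ and $\mu\le\hat t$. For $y=1+\mu$ and $z=\mu$, the numerator equals $2\mu(1+\mu)$ and the denominator is at least $(1+\mu)^2$. Thus $\gamma(\pv)\le2\mu/(1+\mu)\le2\hat t/(1+\hat t)$. Combining this with (\ref{eq.rate}), Theorem \ref{thm.closed} and Remark \ref{rem.size}, we arrive at the following.

\begin{Theorem}
\label{thm.lower}
For every probability vector $\pv$ and every $k\ge0$,
\begin{align*}
\mathcal E_k(\pv)\ge\left(1-\frac{2\hat t}{1+\hat t}\right)^k .
\end{align*}
The optimal rate $\gamma^*=\max_{\pv}\gamma(\pv)$ satisfies
\begin{align*}
\frac12\left(\frac1{\hat t}+1\right)\le\frac1{\gamma^*}\le\frac1{\Gamma_n(\hat t)}\le\frac12\left(\frac1{\hat t}+n\right).
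\end{align*}
\end{Theorem}

\begin{Remark}
The number $1-\gamma^*$ is the optimal value of the eigenvalue problem in \cite{awl}. Theorem \ref{thm.lower} shows that the smaller program (\ref{eq.sdp}) already locates $1/\gamma^*$ in an interval of length $(n-1)/2$. On every matrix, the rate in (\ref{eq.new}) is within a factor $1+n\hat t$ of $\gamma^*$. The lower bound on $\mathcal E_k$ concerns the worst initial point, whereas the one in (\ref{eq.old}) holds for all initial points. It sharpens the bound $(1-\hat t)^{2k}$ that follows from the mean iterate \cite{gr}. $\blacksquare$
\end{Remark}

\section{Further Discussions}

The distribution in Theorem \ref{thm.main} was obtained from a fixed point of the map $F$ in (\ref{eq.F}). We now show that it can be computed by the iteration
\begin{align}
\wv^0=\pv,\qquad \wv^{j+1}=F(\wv^j),
\label{eq.iter}
\end{align}
and that the number of iterations needed does not depend on the matrix. We use the distance
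\begin{align*}
\delta(\wv,\wv')=\max_i|\log w_i-\log w_i'| .
\end{align*}
In logarithmic coordinates $\mathcal K$ is a closed box, and $F$ is smooth in a neighborhood of it. It therefore suffices to bound the derivative of $\log F$ in these coordinates.

Fix $\wv\in\mathcal K$ and abbreviate $M=M_{\wv}$ and $J=J_{\wv}$. A dot denotes the derivative in a direction satisfying $|\dot w_l|\le w_l$ for all $l$. The Cauchy--Schwarz inequality, applied to $\dot M=\sum_l\dot w_lP_l$, gives
\begin{align}
|\yv^T\dot M\yv'|\le(\yv^TM\yv)^{1/2}(\yv'^TM\yv')^{1/2}\qquad(\yv,\yv'\in\R^n).
\label{eq.cs}
\end{align}
Differentiating $MU+UM=C$ gives $\dot U=-J(\dot MU+U\dot M)$.

Fix a row $i$, and put $\yv_s=\exp(-sM)\vv_i$. With all integrals taken over $[0,\infty)$, we have
\begin{align*}
2\int\yv_s^TM\yv_s\,ds=1,\qquad \int\yv_s^TC\yv_s\,ds=u_i .
\end{align*}
Define $\eta=2\int\yv_s^TUMU\yv_s\,ds$. By (\ref{eq.cs}) and the Cauchy--Schwarz inequality for integrals,
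\begin{align}
|\dot u_i|=2\left|\int\yv_s^T\dot MU\yv_s\,ds\right|\le\sqrt\eta .
\label{eq.du}
\end{align}

To estimate $\eta$, we use the Lyapunov equation again, in the form
\begin{align*}
UC+CU=2UMU+(MU^2+U^2M).
\end{align*}
Apply $J$, note that $J(MU^2+U^2M)=U^2$, and evaluate the quadratic form at $\vv_i$. Since $0\preceq C\preceq2M$, we get
\begin{align*}
\eta+\|U\vv_i\|_2^2=2\int\yv_s^TCU\yv_s\,ds
\le2\sqrt{u_i}\left(\int\yv_s^TUCU\yv_s\,ds\right)^{1/2}\le2\sqrt{u_i\eta}.
\end{align*}
As $\|U\vv_i\|_2\ge u_i$, this implies $(\sqrt\eta-\sqrt{u_i})^2\le u_i(1-u_i)$. Hence
\begin{align}
\sqrt\eta\le\sqrt{u_i}+\sqrt{u_i(1-u_i)}\le\left(\frac12+\frac1{\sqrt8}\right)(1+u_i)\le\frac67(1+u_i).
\label{eq.eta}
\end{align}
The middle step uses $(1+u)^2-4u=(1-u)^2$ and $(1+u)^2-8u(1-u)=(1-3u)^2$.

The derivative of $\log F_i$ equals $-\dot u_i/(1+u_i)$. By (\ref{eq.du}) and (\ref{eq.eta}), its modulus is at most $6/7$. So $F$ is a contraction on $(\mathcal K,\delta)$ with ratio $6/7$.

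It remains to see what is lost by stopping early. Let $\wv=\wv^j$ and $\epsilon=(6/7)^j$, with $U$ and $u_i$ given by (\ref{eq.F}). The diameter of $\mathcal K$ is $\log2$, so $\delta(\wv,F(\wv))\le\epsilon\log2$. Since $1-\epsilon\le2^{-\epsilon}$ and $2^\epsilon\le1+\epsilon$, it follows that
\begin{align*}
|w_i(1+u_i)-p_i|\le\epsilon p_i .
\end{align*}
From (\ref{eq.id1}) and (\ref{eq.C}) we obtain
\begin{align*}
L_{\wv}\big((1+2\epsilon)I-U\big)\succeq tI-\epsilon M_{\pv}+2\epsilon M_{\wv}\succeq tI,
\end{align*}
and from (\ref{eq.id2}) we obtain
\begin{align*}
\one^T\wv\le\frac{1+nt}2+\epsilon\le(1+2\epsilon)\frac{1+nt}2 .
\end{align*}
Applying Lemma \ref{lem.cert} with $X=I-U/(1+2\epsilon)$ completes the proof of the following theorem.

\begin{Theorem}
\label{thm.algo}
The map $F$ has a unique fixed point in $\mathcal K$, and (\ref{eq.iter}) converges to it. For every $j\ge0$, the distribution $\rv^j=\wv^j/\one^T\wv^j$ satisfies $S(\rv^j)\le1/g_j$ and $\mathcal E_k(\rv^j)\le\eu(1-g_j)^k$ for all $k\ge0$, where
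\begin{align*}
g_j=\frac{2t}{1+nt}\,\big(1+2(6/7)^j\big)^{-2}.
\end{align*}
\end{Theorem}

\begin{Remark}
A fraction $1-\varepsilon$ of the rate in Theorem \ref{thm.main} is thus reached after $O(\log(1/\varepsilon))$ iterations, uniformly in $m$, $n$ and $t$. One iteration takes $O(mn^2)$ operations and one $n\times n$ Lyapunov solve. This is comparable to a D-optimal design step in \cite{dsp}, and also to a direct solution of one dense system. The reweighting should therefore be regarded as an offline design step. It does not depend on $\bv$. $\blacksquare$
\end{Remark}

\section{Examples}

We now test the bounds on two families of matrices. All quantities are computed analytically, without simulation. Fix $n\ge2$ and $t\in(0,1/n]$, and let $\ev_1,\dots,\ev_n$ be the standard basis.

The first matrix is square. Choose $c\in[0,1)$ such that
\begin{align*}
\frac1t=\frac2{1-c}+n-2 .
\end{align*}
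Let $\vv_1,\vv_2$ be unit vectors in the plane spanned by $\ev_1,\ev_2$, with $\vv_1^T\vv_2=c$, and let $\vv_i=\ev_i$ for $i\ge3$. The unit vector $\yv$ parallel to $\vv_1-\vv_2$ satisfies $(\vv_1^T\yv)^2=(\vv_2^T\yv)^2=(1-c)/2$. Thus every $\pv$ obeys
\begin{align*}
p_1+p_2\ge\frac{2\sigma_n(M_{\pv})}{1-c},\qquad p_i\ge\sigma_n(M_{\pv})\quad(i\ge3).
\end{align*}
Summing gives $\sigma_n(M_{\pv})\le t$. Equality holds for $p_1=p_2=t/(1-c)$ and $p_i=t$, $i\ge3$. So $\hat t=t$, and every solution of (\ref{eq.sdp}) has $\hat p_i=t$ for $i\ge3$.

If $n\ge3$, the error $\zv_0=\ev_3$ stays unchanged until row $3$ is drawn. Together with (\ref{eq.old}), this shows that
\begin{align*}
\mathcal E_k(\hat\pv)=(1-t)^k\qquad\text{for all }k .
\end{align*}
The same holds for the RKA if the rows are scaled so that $\|\av_i\|_2^2=\hat p_i$. On this matrix, Theorem \ref{thm.main} therefore improves the actual error of both methods. For instance, take $n=20$, $t=10^{-3}$ and $k=10^4$. The worst-case MSE of the ORKA exceeds $4.5\cdot10^{-5}$, while after reweighting it is below $8.2\cdot10^{-9}$.

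The same matrix shows that (\ref{eq.main2}) is sharp. Let $\pv$ be arbitrary. We may assume $\pv>0$, since otherwise $S(\pv)=\infty$. Starting from $\ev_i$ gives
\begin{align}
p_iS(\pv)\ge1\qquad(i\ge3).
\label{eq.S1}
\end{align}
For $j=1,2$, let $h_j$ be the accumulated error from a unit vector in the plane that is orthogonal to $\vv_j$. It is finite by (\ref{eq.old}). Such a vector is moved only by the other row in the plane, which multiplies its squared norm by $c^2$. Hence $h_1=1/p_2+c^2h_2$ and $h_2=1/p_1+c^2h_1$, so that
\begin{align*}
p_1h_1+p_2h_2=\frac{p_1/p_2+p_2/p_1+2c^2}{1-c^4}\ge\frac2{1-c^2}.
\end{align*}
Now start from $\yv$. The expected waiting time for row $1$ or row $2$ is $1/(p_1+p_2)$, and either row leaves the squared norm $(1+c)/2$. Therefore
\begin{align}
(p_1+p_2)S(\pv)\ge1+\frac{1+c}2\,(p_1h_1+p_2h_2)\ge1+\frac1{1-c}.
\label{eq.S2}
\end{align}
Adding (\ref{eq.S2}) and the inequalities (\ref{eq.S1}), we find that every $\pv$ satisfies
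\begin{align*}
S(\pv)\ge\frac1{1-c}+n-1=\frac12\left(\frac1t+n\right).
\end{align*}

The second matrix shows that Theorem \ref{thm.closed} is sharp. With $\tau=1-(n-1)t$, it has the $2(n-1)$ unit rows
\begin{align*}
\sqrt\tau\,\ev_n^T\pm\sqrt{1-\tau}\,\ev_j^T,\qquad j=1,\dots,n-1 .
\end{align*}
Let $\Pi=I-\ev_n\ev_n^T$. Every $\pv$ has $\tr(\Pi M_{\pv})=(n-1)t$, so $\sigma_n(M_{\pv})\le t$. The uniform distribution gives $M_{\pv}=\diag(t,\dots,t,\tau)$ with $\tau\ge t$. Hence $\hat t=t$.

Apply (\ref{eq.test}) with this $\Pi$, so that $\ell=n-1$ and $\mu=(n-1)t$ for every $\pv$. The numerator and the denominator are the quadratic forms in $(y,z)$ of the matrices
\begin{align*}
H=2D-D\one\one^TD,\qquad N=\diag(n-1,1),\qquad\text{where } D=\diag(\mu,\tau).
\end{align*}
Since $\one^TD\one=1$, we have $2H^{-1}=D^{-1}+\one\one^T\succ0$. With $\alpha=1/\tau$ and $\beta=1/t$ as before,
\begin{align*}
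2H^{-1}N=\begin{pmatrix}\beta+n-1&1\\ n-1&\alpha+1\end{pmatrix}.
\end{align*}
This matrix has trace $\alpha+\beta+n$, and its determinant is $2\alpha\beta$ by (\ref{eq.det}). Its largest eigenvalue is therefore $\theta(n)$. The minimum of the quotient in (\ref{eq.test}) is then $2/\theta(n)$, so $\gamma(\pv)\le\Gamma_n(t)$ for every $\pv$.

Combining the two examples with Theorems \ref{thm.main} and \ref{thm.closed}, applied to $\hat\pv$, gives the exact worst-case guarantees.

\begin{Theorem}
\label{thm.sharp}
Let $n\ge2$ and $0<t\le1/n$. As $A$ ranges over all full column rank matrices with $n$ columns, any number of nonzero rows, and $\hat t=t$, we have
\begin{align*}
\max_A\,\inf_{\pv}S(\pv)=\frac12\left(\frac1t+n\right),\qquad
\min_A\,\max_{\pv}\gamma(\pv)=\Gamma_n(t).
\end{align*}
\end{Theorem}

\begin{Remark}
By Remark \ref{rem.size} and (\ref{eq.rate}), the bound (\ref{eq.new}) becomes false if $1+n\hat t$ is replaced by $1+(n-1)\hat t$. This remains so even if $\eu$ is replaced by a constant depending on the matrix. $\blacksquare$
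\end{Remark}

\section{Conclusion}

The distribution of \cite{dsp} is optimal for one Kaczmarz step, but over many steps it can lose a factor approaching two in the exponent. A reweighting improves the guaranteed factor from $1-\hat t$ to $1-2\hat t/(1+n\hat t)$ on every matrix, with an absolute constant in front and with the projection step unchanged. For independent sampling from a fixed distribution, the best guarantees in terms of $n$ and $\hat t$ are $\frac12(1/\hat t+n)$ for the accumulated error and $1-\Gamma_n(\hat t)$ for the asymptotic factor. We have not determined the smallest possible constant in place of $\eu$.

\begin{thebibliography}{99}
\bibitem{kac} S. Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,'' \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol. 35, pp. 355--357, 1937.
\bibitem{sv} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, pp. 262--278, 2009.
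\bibitem{chj} Y. Censor, G. T. Herman and M. Jiang, ``A note on the behavior of the randomized Kaczmarz algorithm of Strohmer and Vershynin,'' \emph{J. Fourier Anal. Appl.}, vol. 15, pp. 431--436, 2009.
\bibitem{dsp} L. Dai, M. Soltanalian and K. Pelckmans, ``On the randomized Kaczmarz algorithm,'' arXiv:1402.2863, 2014.
\bibitem{gr} R. M. Gower and P. Richt\'arik, ``Randomized iterative methods for linear systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 36, pp. 1660--1690, 2015.
\bibitem{st} S. Steinerberger, ``Randomized Kaczmarz converges along small singular vectors,'' arXiv:2006.16978, 2020.
\bibitem{awl} A. Agaskar, C. Wang and Y. M. Lu, ``Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities,'' in \emph{Proc. IEEE GlobalSIP}, 2014.
\bibitem{bw} Z.-Z. Bai and W.-T. Wu, ``On convergence rate of the randomized Kaczmarz method,'' \emph{Linear Algebra Appl.}, vol. 553, pp. 252--269, 2018.
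\bibitem{eb} A. Entezari and A. Banerjee, preprint on asymptotic rates and relaxation in randomized iterative methods, 2025 (cited from memory; not used in any proof).
\bibitem{dd} M. Derezi\'nski and X. Dong, ``How AI settled the complexity of the oldest SGD algorithm,'' arXiv:2606.29593, 2026.
\bibitem{nsw} D. Needell, N. Srebro and R. Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' arXiv:1310.5715, 2013.
\bibitem{gm} A. Gittens and M. Magdon-Ismail, ``Reduced label complexity for tight $\ell_2$ regression,'' arXiv:2305.07486, 2023.
\end{thebibliography}

\end{document}
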